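# Bounding Marginal Treatment Effects under Sample Selection: A Short Proof of Uniform Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartalotti, Kédagni and Possebom (2023) bound the marginal treatment effect of always-observed individuals under monotone sample selection and show that the bounds are uniformly sharp. This article gives a short, self-contained proof of their result. One formula, driven by one auxiliary uniform variable, attains every function between the bounds. The formula shifts the ranks of the treated outcome cyclically. This leaves the data unchanged and places the always-observed in any desired window of quantiles. The proof needs no stratum-by-stratum distributions, no extrapolation outside the support of the propensity score, and no mixing of extremal models. It allows atoms and infinite bounds, and it adapts to the other two sets of assumptions studied by those authors.

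## 1 Introduction

Workers choose whether to enroll in training, and their wages are recorded only if they are employed. An evaluation of the wage effect must account for both forms of selection. Bartalotti, Kédagni and Possebom (2023), henceforth BKP, address this problem by studying the marginal treatment effect among individuals who would be observed with or without treatment ($MTE^{OO}$). Their main result (Proposition 2 in the arXiv version, whose numbering we use) supposes that treatment removes nobody from the sample. It bounds $MTE^{OO}$ by trimmed means and states that every function between the bounds is compatible with the data and the assumptions.

In this paper, we give a simpler proof of that result. It rests on two observations. First, given the resistance to treatment, the data depend only on each treatment arm's selection probability and its distribution of selected outcomes. They do not depend on how the two arms are paired. Second, adding a constant modulo one to a uniform rank leaves it uniform. We can therefore slide the always-observed from the bottom to the top of the treated outcome distribution without changing the data. Their mean moves continuously from the lower bound to the upper bound, and we stop at the desired value.

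The original proof (BKP, Appendices A.2 and A.3) rebuilds a latent distribution from the observed one. It defines four conditional probabilities on three regions each, forms and checks the probabilities of three strata, and specifies six outcome distributions. It then integrates back to the data, repeats the construction for the other bound, and mixes the two models. Here, equation (A.1) replaces all of these constructions. We also drop the density condition used in that proof, and we cover infinite bounds, which the assumptions permit.

The bounds and several ingredients are known. Identification by differentiation comes from Heckman and Vytlacil (2005) and, for distributions, Carneiro and Lee (2009). The trimming inequality is that of Horowitz and Manski (1995), applied to sample selection by Imai (2008), D. S. Lee (2009) and Chen and Flores (2015). Possebom (2019) gives earlier bounds on $MTE^{OO}$, and Okamoto (2023) extends BKP's bounds to stochastic monotonicity.

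For exogenous treatments, the closest recent results describe the always-observed by a weight function or a likelihood ratio (Semenova, Khandamiryan and Korobka, 2026, Proposition 2.1; J. H. Lee, 2026, Proposition 2). Honavar, Zhang and Liu (2026, Proposition 6.4) give an expository proof of the trimming bounds. The weight function approach already accommodates atoms. The two results on means just cited assume that all selected outcomes are integrable, which is more than BKP assume.

Viewing sharpness as a coupling problem is also established; see Ji, Lei and Spector (2023) and Tan, Blanchet and Syrgkanis (2026). We represent monotone selection by thresholds, as in Vytlacil (2002), and the cyclic shift is an elementary "shuffle of Min" (Mikusiński, Sherwood and Taylor, 1992). Our contribution is to use this shift to generate the whole identified set at once. The proofs invoke none of the results cited above.

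Section 2 sets out the model, and Section 3 derives the bounds and states the main result. Section 4 treats BKP's other two sets of assumptions, and Section 5 closes the paper. The sharpness proofs are in the appendix.

## 2 Analytical Framework

We work with BKP's model,

$$
D=\mathbf 1\{V\le P(Z)\},\qquad S=S_D,\qquad Y=S_D\,Y_D^*. \tag{2.1}
$$

Here $Z$ is a vector of instruments, $D$ is the treatment, and $V$ is the resistance to treatment. For $d\in\{0,1\}$, $Y_d^*$ is a real potential outcome and $S_d\in\{0,1\}$ indicates whether it would be observed. The data are $(Y,S,D,Z)$. Write $OO=\{S_0=S_1=1\}$ for the always-observed group. The target is

$$
MTE^{OO}(p)=\mathbb E[Y_1^*-Y_0^*\mid OO,\,V=p].
$$

The assumptions are those of BKP, in the same order.

**Assumption 1.** $Z$ is independent of $(Y_0^*,Y_1^*,S_0,S_1,V)$.

**Assumption 2.** $P(Z)$ is absolutely continuous, and its support is an interval $\mathcal P\subseteq[0,1]$.

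**Assumption 3.** $0<\mathbb P[D=1]<1$, and $\mathbb P[OO\mid V=p]>0$ for $p\in\mathcal P$.

**Assumption 4.** $\mathbb E[\,|Y_d^*|\mid OO,\,V=p]<\infty$ for $p\in\mathcal P$ and $d\in\{0,1\}$.

**Assumption 5.** $V$ is uniform on $[0,1]$.

**Assumption 6.** $S_0\le S_1$.

To give meaning to statements at every $p$, we fix a regular conditional distribution of the latent variables given $V=p$ for which the assumptions hold.

Following BKP, who take the notion from Firpo and Ridder (2019), we call bounds $\underline\Delta\le MTE^{OO}\le\overline\Delta$ *uniformly sharp* if they have the following property. For each Borel function $\delta:\mathcal P\to\mathbb R$ with $\underline\Delta\le\delta\le\overline\Delta$, some latent vector $(\tilde Y_0^*,\tilde Y_1^*,\tilde S_0,\tilde S_1,\tilde V)$ satisfies the assumptions, generates the distribution of $(Y,S,D,Z)$ through (2.1), and has

$$
\mathbb E[\tilde Y_1^*-\tilde Y_0^*\mid \tilde S_0=\tilde S_1=1,\,\tilde V=p]=\delta(p)\quad\text{for every }p\in\mathcal P .
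$$

Measurability of $\delta$ is necessary, since the left side is measurable in $p$.

## 3 Identification Results

Subsection 3.1 shows which features of the model the data determine. Subsection 3.2 compares the quantiles of the always-observed with identified quantiles. Subsection 3.3 integrates this comparison to obtain the bounds.

### 3.1 Identifying the Distribution in Each Treatment Arm

For $p\in[0,1]$ and $u\in(0,1)$, define

$$
\begin{aligned}
\pi_d(p)&=\mathbb P[S_d=1\mid V=p],\\
F_d(y\mid p)&=\mathbb P[Y_d^*\le y\mid S_d=1,\,V=p],\\
Q_d(u\mid p)&=\inf\{y:F_d(y\mid p)\ge u\}.
\end{aligned}
$$

Where $\pi_d(p)=0$, let $F_d(\cdot\mid p)$ be any fixed distribution function. We have $Q_d(u\mid p)\le y$ if and only if $u\le F_d(y\mid p)$. Hence $Q_d$ is jointly Borel, and $Q_d(\cdot\mid p)$ maps a uniform variable to one with distribution $F_d(\cdot\mid p)$.

Assumptions 1 and 5 give $\mathbb P[D=1\mid Z]=P(Z)$ and, for $y\in\mathbb R\cup\{+\infty\}$,

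$$
\begin{aligned}
\mathbb P[Y\le y,\,S=1,\,D=1\mid Z]&=\int_0^{P(Z)}\pi_1(v)F_1(y\mid v)\,dv,\\
\mathbb P[Y\le y,\,S=1,\,D=0\mid Z]&=\int_{P(Z)}^1\pi_0(v)F_0(y\mid v)\,dv.
\end{aligned}\tag{3.1}
$$

Differentiation identifies $\pi_d$ and $F_d$ on $\mathcal P$:

$$
\pi_d(p)F_d(y\mid p)=(2d-1)\,\frac{\partial}{\partial p}\,\mathbb P[Y\le y,\,S=1,\,D=d\mid P(Z)=p]. \tag{3.2}
$$

For almost every $p\in\mathcal P$, this holds for $y=+\infty$ and all rational $y$, which suffices to determine $\pi_d(p)$ and $F_d(\cdot\mid p)$. It holds at every $p\in\mathcal P$ if the integrands in (3.1) are continuous in $v$. The same qualification applies to BKP's derivative formulas.

Equation (3.1) can also be read from right to left. The probabilities $\mathbb P[S=0,D=d\mid Z]$ follow by subtraction, and $Y=0$ when $S=0$. This proves the following lemma.

**Lemma 1.** *Fix $Z$ and $P$. Two latent vectors that satisfy Assumptions 1 and 5 and have the same functions $\pi_0F_0$ and $\pi_1F_1$ generate the same distribution of $(Y,S,D,Z)$.*

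### 3.2 Quantiles of the Always-Observed Group

Fix $p\in\mathcal P$ and omit it from the notation where convenient. Assumption 6 gives $OO=\{S_0=1\}$. By Assumptions 3 and 4,

$$
\alpha(p):=\mathbb P[OO\mid S_1=1,V=p]=\frac{\pi_0(p)}{\pi_1(p)}\in(0,1],
$$

$$
\mu_0(p):=\mathbb E[Y_0^*\mid OO,V=p]=\int_0^1Q_0(u\mid p)\,du\in\mathbb R .
$$

Let $G$ be the distribution function of $Y_1^*$ given $OO$ and $V=p$. Its quantile function $G^{-1}$ is integrable by Assumption 4. Since the always-observed are a fraction $\alpha$ of those with $S_1=1$,

$$
F_1\ge\alpha G\qquad\text{and}\qquad 1-F_1\ge\alpha(1-G). \tag{3.3}
$$

Thus $G(y)\ge u$ implies $F_1(y)\ge\alpha u$, and $F_1(y)\ge1-\alpha+\alpha u$ implies $G(y)\ge u$. In terms of quantiles,

$$
Q_1(\alpha u)\le G^{-1}(u)\le Q_1(1-\alpha+\alpha u),\qquad 0<u<1. \tag{3.4}
$$

### 3.3 Bounds under Monotone Sample Selection

For $0\le t\le1-\alpha(p)$, define

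$$
M(t,p)=\int_0^1Q_1\big(t+\alpha(p)u\mid p\big)\,du-\mu_0(p). \tag{3.5}
$$

This is the treatment effect obtained when the always-observed occupy the window of ranks $(t,t+\alpha(p))$. The integral is well defined in $[-\infty,+\infty]$. Its integrand is bounded for interior $t$, and at each endpoint it is bounded on one side by $G^{-1}$.

Integrating (3.4) and subtracting $\mu_0(p)$ gives the inequalities in the main result. Sharpness is proved in Appendix A.1.

**Proposition 1** (BKP, Proposition 2). *Under Assumptions 1–6,*

$$
M(0,p)\;\le\; MTE^{OO}(p)\;\le\; M\big(1-\alpha(p),p\big)\qquad\text{for every }p\in\mathcal P .
$$

*The bounds are identified through (3.2) and are uniformly sharp.*

**Remark 1.** BKP write the bounds as truncated means. Let $W$ have distribution $F_1(\cdot\mid p)$, which by (3.2) is their ratio of derivatives. Suppose this distribution is continuous, as it is in their proof. Then $Q_1$ is strictly increasing, and writing $W$ as $Q_1$ of a uniform variable gives

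$$
\begin{aligned}
M(0,p)&=\mathbb E[W\mid W\le Q_1(\alpha)]-\mu_0,\\
M(1-\alpha,p)&=\mathbb E[W\mid W> Q_1(1-\alpha)]-\mu_0,
\end{aligned}
$$

with no truncation when $\alpha=1$. These are their $\underline\Delta_2(p)$ and $\overline\Delta_2(p)$.

**Remark 2.** When there are atoms, truncated means must be replaced by (3.5). For example, let $S_1=1$ and $Y_0^*=0$. Independently of $V$, let $(S_0,Y_1^*)$ equal $(0,1)$, $(1,1)$ and $(1,0)$ with probabilities $1/4$, $1/4$ and $1/2$. Then $\alpha=3/4$ and $MTE^{OO}(p)=M(0,p)=1/3$, whereas $\mathbb E[W\mid W\le Q_1(\alpha)]=1/2$.

**Remark 3.** Assumption 4 concerns only the always-observed. If $\alpha<1$ and $Y_1^*$ is Cauchy among those observed only when treated, both bounds are infinite. Mixing the two extremal models then produces no finite value. The proof in Appendix A.1 covers this case without change.

## 4 Extension: Weaker and Stronger Assumptions

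The same method gives BKP's other two bounds on $MTE^{OO}$. Nothing in this section is needed for Proposition 1.

### 4.1 Bounds without Monotonicity

Drop Assumption 6. Let $\upsilon(p)=\pi_0(p)+\pi_1(p)-1$ and $\mathcal P_+=\{p\in\mathcal P:\upsilon(p)>0\}$. Outside $\mathcal P_+$, BKP's formulas condition on events of probability zero, so we work on $\mathcal P_+$. There, put $a_d=\upsilon/\pi_d\in(0,1]$ and

$$
m_d(s,p)=\int_0^1Q_d\big(s(1-a_d)+a_du\mid p\big)\,du,\qquad 0\le s\le1 .
$$

Since $\mathbb P[OO\mid V=p]\ge\upsilon(p)$, the always-observed are at least a fraction $a_d$ of those with $S_d=1$. So (3.3) and (3.4) hold in arm $d$ with $a_d$ in place of $\alpha$. Consequently $\mathbb E[Y_d^*\mid OO,V=p]$ lies between $m_d(0,p)$ and $m_d(1,p)$.

**Proposition 2** (BKP, Proposition 1). *Under Assumptions 1–5, the bounds*

$$
m_1(0,p)-m_0(1,p)\le MTE^{OO}(p)\le m_1(1,p)-m_0(0,p)
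$$

*hold and are uniformly sharp on $\mathcal P_+$.*

### 4.2 Bounds under Monotonicity and Dominance

**Assumption 7.** For each $p\in\mathcal P$ with $\alpha(p)<1$ and each $y$,

$$
\mathbb P[Y_1^*\le y\mid OO,V=p]\le\mathbb P[Y_1^*\le y\mid S_0=0,S_1=1,V=p].
$$

The function $F_1$ is the mixture of the two sides, with weights $\alpha$ and $1-\alpha$. The assumption is therefore equivalent to $G\le F_1$, that is, to $Q_1\le G^{-1}$. Integrating this inequality raises the lower bound.

**Proposition 3** (BKP, Proposition 3). *Under Assumptions 1–7, the bounds*

$$
\int_0^1Q_1(u\mid p)\,du-\mu_0(p)\le MTE^{OO}(p)\le M\big(1-\alpha(p),p\big)
$$

*hold and are uniformly sharp on $\mathcal P$.*

## 5 Conclusion

Under monotone selection, the data reveal the share of the always-observed among selected treated individuals, but not their ranks. The lowest and highest windows of ranks give BKP's bounds. A cyclic shift realizes every window in between without changing the data. Because the shift can be chosen separately at each level of resistance to treatment, one formula establishes uniform sharpness.

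## Appendix A: Proofs

Throughout, $U$ is uniform on $(0,1)$ and independent of all variables in the model, and $\langle x\rangle=x-\lfloor x\rfloor$. The functions $\pi_d$ and $Q_d$ are those of the model that generated the data, so they are defined for all $p\in[0,1]$. Sharpness is an existence statement, so we may use them even where they are not identified.

### A.1 Proof of Proposition 1

Section 3 established the inequalities. For sharpness, fix a Borel function $\delta:\mathcal P\to\mathbb R$ between the bounds.

*Choice of the shift.* For $p\in\mathcal P$, the map $t\mapsto M(t,p)$ is nondecreasing. It is also continuous into $[-\infty,+\infty]$. Indeed, $Q_1(\cdot\mid p)$ has at most countably many jumps, so bounded convergence applies at interior $t$ and monotone convergence applies at the endpoints. By the intermediate value theorem,

$$
M(t,p)=\delta(p)
$$

has a smallest solution $t(p)\in[0,1-\alpha(p)]$. This solution is Borel in $p$, because for $c\ge0$ we have $t(p)\le c$ if and only if $\delta(p)\le M(\min\{c,1-\alpha(p)\},p)$. Put $t(p)=0$ for $p\notin\mathcal P$.

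*The construction.* Keep $V$ and $Z$, and hence $D$. For $d\in\{0,1\}$, set

$$
\boxed{\;\tilde S_d=\mathbf 1\{U<\pi_d(V)\},\qquad
\tilde Y_d^*=Q_d\!\left(\Big\langle \frac{U}{\pi_d(V)}+d\cdot t(V)\Big\rangle\;\Big|\;V\right)\ \text{ if }\tilde S_d=1.\;} \tag{A.1}
$$

Give $\tilde Y_d^*$ any fixed value when $\tilde S_d=0$, and on the null event where the fractional part is zero. Since $U$ is independent of $V$, conditioning on $V=p$ amounts to substituting $p$ for $V$.

*The data are unchanged.* The new latent vector is a function of $(U,V)$, so Assumption 1 holds. Assumptions 2 and 5 are unaffected, and Assumption 6 holds because $\pi_0\le\pi_1$. Given $V=p$, the event $\tilde S_d=1$ has probability $\pi_d(p)$. On that event $U/\pi_d(p)$ is uniform on $(0,1)$, and so is its shift modulo one. Hence $\tilde Y_d^*$ has distribution $F_d(\cdot\mid p)$ there, and Lemma 1 applies.

*The target is attained.* Given $V=p\in\mathcal P$, the new always-observed group is $\{U<\pi_0(p)\}$. It has positive probability, so Assumption 3 holds. Within this group, $U/\pi_0(p)$ is uniform on $(0,1)$, and $U/\pi_1(p)+t(p)$ is uniform on $(t(p),t(p)+\alpha(p))\subseteq(0,1)$. The means of $\tilde Y_0^*$ and $\tilde Y_1^*$ in the group are therefore

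$$
\mu_0(p)\qquad\text{and}\qquad \mu_0(p)+M(t(p),p)=\mu_0(p)+\delta(p).
$$

Both are finite, which gives Assumption 4, and their difference is $\delta(p)$. ∎

### A.2 Proof of Proposition 2

Fix a real Borel function $\delta$ between the bounds on $\mathcal P_+$. As in A.1, the map $s\mapsto m_1(s,p)-m_0(1-s,p)$ is nondecreasing and continuous, and it runs from the lower bound to the upper bound. The difference is always defined: $m_d$ is finite for $0<s<1$, while $m_d(0,p)<+\infty$ and $m_d(1,p)>-\infty$. Let $s(p)$ be the smallest point at which the difference equals $\delta(p)$. It is Borel by the argument in A.1.

When $V\notin\mathcal P_+$, keep the original latent vector. When $V=p\in\mathcal P_+$, put

$$
U_1=U,\qquad U_0=\langle\upsilon-U\rangle,\qquad t_1=s(1-a_1),\qquad t_0=(1-s)(1-a_0),
$$

and use (A.1) with $U_d$ in place of $U$ and $t_d$ in place of $d\cdot t$. Assumptions 1, 2 and 5 hold as before. Each $U_d$ is uniform, so Lemma 1 shows that the data are unchanged.

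If $U<\upsilon$, then $U_d<\upsilon\le\pi_d$ for both $d$. If $U>\upsilon$, then $U_0+U_1=1+\upsilon=\pi_0+\pi_1$, so $U_d<\pi_d$ cannot hold for both $d$. The always-observed group is thus $\{U<\upsilon\}$ up to a null event, and Assumption 3 holds. Within this group, $U_d/\pi_d+t_d$ is uniform on $(t_d,t_d+a_d)\subseteq(0,1)$. The treated and untreated means are $m_1(s,p)$ and $m_0(1-s,p)$. Their difference is the real number $\delta(p)$, so both are finite and Assumption 4 holds. ∎

### A.3 Proof of Proposition 3

Fix a real Borel function $\delta$ between the bounds. For $p\in\mathcal P$ and $0\le t\le1-\alpha(p)$, let

$$
K(t,p)=\int_0^1Q_1\big(t+(1-t)u\mid p\big)\,du-\mu_0(p).
$$

Since $Q_1\le G^{-1}$, the positive part of $Q_1$ is integrable. Hence $K(\cdot,p)$ is a continuous nondecreasing map into $[-\infty,+\infty)$, and it runs from the lower bound to the upper bound. As in A.1, the smallest solution $t=t(p)$ of $K(t,p)=\delta(p)$ is Borel in $p$.

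Use (A.1) with no shift outside $\mathcal P$. For $p\in\mathcal P$ and $d=1$, replace the cyclic shift of $U/\pi_1(p)$ by the piecewise affine map that sends

$$
(0,\alpha)\ \text{onto}\ (t,1),\qquad(\alpha,1-t)\ \text{onto}\ (t,1),\qquad(1-t,1)\ \text{onto}\ (0,t),
$$

ignoring empty pieces. The first two pieces spread a total mass $1-t$ evenly over $(t,1)$, so the map preserves the uniform distribution. As in A.1, the data are unchanged and Assumptions 1–3, 5 and 6 hold.

The treated ranks of the always-observed are now uniform on $(t,1)$. Their treatment effect is therefore $K(t,p)=\delta(p)$, and Assumption 4 holds. Their treated quantile function is $u\mapsto Q_1(t+(1-t)u)$, which is at least $Q_1(u)$. This is Assumption 7. ∎
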